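# The critical dimension for density estimation by probing Tukey depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density of the form $f=g\circ D$, where $D$ is its own Tukey depth, can be estimated by smoothing along the contours of the sample depth. Because the depth is estimable at the rate $n^{-1/2}$, one expects a univariate rate of convergence in every dimension $p$. We determine when this expectation is correct for the $L_1$ risk. Suppose that $g$ is nondecreasing and that $f$ is bounded, supported in a fixed ball and Hölder of order $\beta\ge0$, where $\beta=0$ means no smoothness. Among estimators that are functions of the sample depth, the best worst-case risk has the exact order
$$n^{-b/(2b+1)}+n^{-(2\beta+2)/(2\beta+p+3)},\qquad b=\max(\beta,1).$$
For $\beta=2$, the univariate rate $n^{-2/5}$ is therefore attainable if and only if $p\le8$. When the second term dominates, it is unavoidable even for spherical densities, and even if the function of the depth is chosen with knowledge of $f$.

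*Key words:* Multivariate density estimation, Tukey depth, curse of dimensionality, floating body, rate of convergence.

*AMS subject classification:* 62G07, 62H12, 52A22.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from a law $P$ with density $f$ on $\mathbb R^p$, and write $P_n$ for their empirical measure. The depth of Tukey (1975) and its sample version are
$$D(x)=\inf_{H\ni x}P(H),\qquad \hat D_n(x)=\inf_{H\ni x}P_n(H),$$
where $H$ runs over the closed halfspaces. For densities of the form $f=g\circ D$, Fraiman, Liu and Meloche (1997) proposed the estimator
$$\hat f(x)=\frac{n^{-1}\sum_i K_h(\hat D_n(x)-\hat D_n(X_i))}{\int K_{h_f}(\hat D_n(x)-\hat D_n(y))\,dy},\tag{1}$$
with a univariate kernel $K$ and bandwidths $h,h_f$. They allowed several notions of depth, Tukey's among them. They argued that a depth which converges at the parametric rate can be estimated without slowing a univariate smoother, and they proved this at a fixed point under smoothness conditions on $g$, $D$ and $\hat D_n$.

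Whatever the kernel and the bandwidths, (1) depends on $x$ only through $\hat D_n(x)$. We call $\hat f=G\circ\hat D_n$ a *depth estimator* for any function $G$, which may depend on the data in any measurable way. Such an estimator is bound to the contours of the sample depth. This leads to the question studied here: *how much accuracy is lost by adopting these contours, and in which dimensions does the univariate rate survive the loss?*

Two examples show what the model contains and why the dimension might matter.

**Example 1** *If $f$ is spherical with a nonincreasing profile, then $D(x)=\Pr\{X_{11}\ge\|x\|\}$, where $X_{11}$ is the first coordinate of $X_1$. Hence $f=g\circ D$ with $g$ nondecreasing, provided that we take the version of $f$ which vanishes on the boundary of its support. Affine invariance extends this to unimodal ellipsoidal densities. The uniform density on the interior of any convex body also belongs to the model, with $g$ constant on $(0,1]$.*

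**Example 2** *Let $f$ be proportional to $(1-\|x\|^2)_+^\beta$. An integrable depth estimator vanishes where $\hat D_n=0$, that is, outside the convex hull of the sample. At distance $s$ from the unit sphere the depth is of order $s^{\beta+(p+1)/2}$. The expected mass outside the hull is thus at least of order $n^{-(2\beta+2)/(2\beta+p+1)}$. For $\beta=2$ this excludes the rate $n^{-2/5}$ when $p\ge11$.*

We shall see that the hull is not the main obstacle. A larger error occurs well inside it, and this error determines the critical dimension.

Earlier work on the sample contours treats either a fixed depth level or the extreme ones. Brunel (2019) proved that the region at a fixed level converges at the rate $n^{-1/2}$ in Hausdorff distance, and Ilienko, Molchanov and Turin (2023) gave strong limit theorems for these regions. Bárány and Larman (1988) related the convex hull of a uniform sample to the floating body at level $1/n$. Singha, Kratz and Vadlamani (2023) studied the decay of the sample depth in the tails. Our problem involves all levels at once, and the worst one lies between $1/n$ and a constant.

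Density estimators with ellipsoidal or homothetic contours were studied by Stute and Werner (1991) and by Xu and Samworth (2021), among others. Dutta, Ghosh and Chaudhuri (2011) compared depth contours with density contours for $l_p$-symmetric laws. We know of no previous $L_1$ rate for estimators built on the sample Tukey depth.

## 2 Main Results

Fix $p\ge2$, $\beta\ge0$ and a constant $L\ge L_0(p,\beta)$, where $L_0$ is large enough to admit the examples used below. Let $\mathbb B$ be the closed unit ball. We write $\mathcal F_\beta$ for the class of densities satisfying the following assumptions.

**H0:** $f\le L$, and $f$ vanishes outside $\mathbb B$.

**H1:** $f=g\circ D$ for some nondecreasing $g:[0,1]\to[0,\infty)$, where $D$ is the Tukey depth of $f$.

**H2:** If $\beta>0$, put $k=\lceil\beta\rceil-1$. The partial derivatives of $f$ up to order $k$ exist on $\mathbb R^p$ and are bounded by $L$. Those of order $k$ are Hölder with exponent $\beta-k$ and constant $L$.

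Assumption **H1** says that deeper points have at least as high a density. Assumption **H2** puts the smoothness on $f$ rather than on $g$.

This choice is forced by the bounded support. A halfspace that supports $\{D\ge t\}$ from outside has probability at least $t$. Its probability is also at most $g(t)$ times the volume of a cap that shrinks as $t\to0$. Hence $g(t)/t\to\infty$, and $g$ is never Lipschitz at zero. In particular, our results do not contradict the pointwise theorems of Fraiman, Liu and Meloche, who take $g$ smooth.

Put
$$b=\max(\beta,1),\qquad \alpha=\frac{2\beta+2}{2\beta+p+3},\qquad p^*=2\beta+1+\frac{2\beta+2}{b}.$$
Then $\alpha\ge b/(2b+1)$ if and only if $p\le p^*$. We measure the cost of the sample contours by
$$A_n(f)=\mathrm E\,\inf_G\|G\circ\hat D_n-f\|_1 .$$
The infimum is inside the expectation, so $G$ is chosen by an oracle who knows both the sample and $f$. Every depth estimator has risk at least $A_n(f)$.

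Throughout, $c$ and $C$ denote positive constants depending only on $p,\beta,L$, and $n$ is larger than such a constant. All proofs are in the Appendix.

**Theorem 1** *For every $f\in\mathcal F_\beta$,*
$$A_n(f)\le C\times\begin{cases}n^{-\alpha}&\text{if }p>2\beta+1,\\ n^{-1/2}\log n&\text{if }p=2\beta+1,\\ n^{-1/2}&\text{if }p<2\beta+1.\end{cases}$$
*If $p\ge4$, there are spherical densities $f_n\in\mathcal F_\beta$ with $A_n(f_n)\ge c\,n^{-\alpha}$.*

The next theorem shows that, in the worst case, this cost simply adds to the univariate error.

**Theorem 2** *For all $p\ge2$ and $\beta\ge0$,*
$$c\left(n^{-b/(2b+1)}+n^{-\alpha}\right)\le\inf_{\hat f}\ \sup_{f\in\mathcal F_\beta}\mathrm E\|\hat f-f\|_1\le C\left(n^{-b/(2b+1)}+n^{-\alpha}\right),$$
*where the infimum is over all depth estimators. The same bounds hold when the supremum is restricted to the spherical members of $\mathcal F_\beta$. In both cases, the univariate rate $n^{-b/(2b+1)}$ is attainable by a depth estimator if and only if $p\le p^*$.*

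On the spherical members, an estimator that is a function of $\|x\|$ attains the univariate rate in every dimension. The loss for $p>p^*$ is thus caused by the sample depth. Table 1 lists some special cases. No logarithmic factor appears, even when $p=p^*$.

Table 1: The two terms of the risk in Theorem 2.

| $\beta$ | Univariate term | Contour term | Largest $p$ with the univariate rate |
|---|---|---|---|
| 0 | $n^{-1/3}$ | $n^{-2/(p+3)}$ | 3 |
| 1 | $n^{-1/3}$ | $n^{-4/(p+5)}$ | 7 |
| 2 | $n^{-2/5}$ | $n^{-6/(p+7)}$ | 8 |
| 3 | $n^{-3/7}$ | $n^{-8/(p+9)}$ | 9 |
| 4 | $n^{-4/9}$ | $n^{-10/(p+11)}$ | 11 |

The estimator behind the upper bound does not smooth on the depth scale, on which $g$ may be rough. It labels each contour by the point where the contour crosses a ray from the deepest point, since $f$ is smooth along that ray. It fits piecewise polynomials in this label at high density levels and monotone step functions at low ones.

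The densities $f_n$ of Theorem 1 change with $n$. A single density can be almost as difficult.

**Theorem 3** *Let $p\ge4$ and $\beta\ge0$. For every sequence $\omega_n\to\infty$ there is a spherical $f\in\mathcal F_\beta$ such that*
$$\limsup_{n\to\infty}\ \omega_n\,n^{\alpha}A_n(f)=\infty .$$

Taking $2<\beta<7/3$ gives the following consequence. In every dimension $p\ge9$ there is a fixed, compactly supported, unimodal spherical density with two continuous derivatives for which no depth estimator has $L_1$ risk $O(n^{-2/5})$.

## 3 The least favourable densities

This section explains the exponent $\alpha$ informally. Put
$$\delta=n^{-2/(2\beta+p+3)},\qquad \lambda=\delta^{\beta+(p-1)/2},$$
so that $n^{-\alpha}=\delta^{\beta+1}$ and $n\lambda=\delta^{-2}$. The densities in Theorem 1 are
$$f_n(x)=c_n\left\{\left(\tfrac14-\|x\|^2\right)_+^\beta+\lambda\left(1-\|x\|^2\right)_+^\beta\right\},\tag{2}$$
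where $c_n$ is a normalizing constant and $z_+^0$ means $\mathbf 1(z>0)$. They consist of a core surrounded by a faint halo.

A halfspace tangent to the core contains about $n\lambda=\delta^{-2}$ points of the halo. This count fluctuates by about $\delta^{-1}$ as the direction changes. Pushing the halfspace a distance $\delta$ into the core adds about $n\lambda\delta+n\delta^{\beta+(p+1)/2}\asymp\delta^{-1}$ points, which is no more than the fluctuation.

The sample contours therefore wander across the edge of the core by a distance of order $\delta$. Over that distance the density changes by $\delta^\beta$, and the resulting $L_1$ error is $\delta^{\beta+1}$. The sample depth in this layer is about $\delta^{-2}/n$, far above $1/n$. Thus extending the depth beyond the convex hull would not remove the error.

## 4 Conclusion

For the $L_1$ risk over $\mathcal F_\beta$, the estimation of Tukey depth is free up to dimension $p^*$ and not beyond. Above $p^*$ the rate deteriorates with the dimension, although for $\beta>0$ it remains faster than the $p$-variate kernel rate $n^{-\beta/(2\beta+p)}$.

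The optimal estimator constructed here is a theoretical one, and we do not claim that (1) attains its rate. For $p>p^*$ we have not determined the best rate over all of $\mathcal F_\beta$ when arbitrary estimators are allowed. The corresponding question for simplicial depth also remains open.

## Appendix: Proofs of Theorems 1, 2 and 3

We write $|A|$ for Lebesgue measure and $e$ for a fixed unit vector. For a unit vector $u$, put
$$H(u,s)=\{x:u\cdot x\ge s\},\qquad T(u,s)=P(H(u,s)),\qquad T_n(u,s)=P_n(H(u,s)),$$
and let $f_u(s)$ be the integral of $f$ over the hyperplane $u\cdot x=s$.

The depth $D$ is continuous, is at most $1/2$, and vanishes off the interior of $\mathbb B$. Hence $g(0)=0$. The functions $D$, $\hat D_n$ and, by **H1**, $f$ are quasi-concave, and $\hat D_n$ is upper semicontinuous. For $t>0$ and $0<a<\sup f$, let
$$R_t=\{D\ge t\},\qquad K_a=\{f>a\},\qquad t_a=\inf\{t:g(t)>a\}.$$
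Then $\{D>t_a\}\subset K_a\subset\{D\ge t_a\}\cap\{D>0\}$.

For a convex set $K\subset\mathbb B$, let $K\ominus r=\{x:x+r\mathbb B\subset K\}$. Since surface area is monotone on convex sets,
$$|K\setminus(K\ominus r)|\le Cr.\tag{3}$$

**Lemma 1** Under **H0** and **H1** there is a point $z$ such that $f_u(s)\ge c f_u(s')$ whenever $s$ lies between $u\cdot z$ and $s'$. Consequently,
$$f_u(s)\ge c\min\{T(u,s),1-T(u,s)\}\quad\text{for all }u,s.$$

**Proof:** Let $a_0=1/(2|\mathbb B|)$. Then $P(K_{a_0})\ge1/2$, so $|K_{a_0}|\ge1/(2L)$. By (3), $K_{a_0}$ contains a ball $z+c_0\mathbb B$.

By symmetry we may suppose that $u\cdot z\le s\le s'\le1$. A homothety with centre $z-c_0u$ and ratio in $[c_0/2,1]$ maps the hyperplane at $s'$ onto the hyperplane at $s$. By quasi-concavity, the density at the image of $y$ is at least $\min\{f(y),a_0\}\ge(a_0/L)f(y)$. This proves the first claim. The second follows by integrating over $s'$. □

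**Lemma 2** Assume **H0** and **H1**. For each $0<r\le1$ there is a random variable $Z_r\ge0$ with $\mathrm EZ_r\le C/(nr)$ such that, almost surely, for all $u$ and $s$,
$$T(u,s+r)-Z_r\le T_n(u,s)\le T(u,s-r)+Z_r.\tag{4}$$

**Proof:** Give the pairs $(u,s)$ the distance $\|u-u'\|+|s-s'|$. Take an $r/8$-net of the pairs with $|s|\le2$, of cardinality at most $Cr^{-p}$. To each net point attach the slab $S=\{x:|u\cdot x-s|\le r/4\}$.

For a halfspace $H=H(u,s)$, let $\bar f(H)=\sup_{s'\ge s}f_u(s')$. By Lemma 1, one of the two halfspaces adjacent to $S$, call it $H_S$, satisfies
$$P(S)\ge c\,r\bar f(H_S).\tag{5}$$
Define $Z_r=Z'+Z''$, where
$$Z'=\max_S\left(|P_n(H_S)-P(H_S)|-\tfrac12P(S)\right)_+,\qquad Z''=\max_S\left(\tfrac12P(S)-P_n(S)\right)_+.$$
Then $P_n(H_S)\le P(H_S\cup S)+Z_r$ and $P_n(H_S\cup S)\ge P(H_S)-Z_r$. Taking complements if necessary, we obtain at every net point
$$T_n(u,s+\tfrac r4)\le T(u,s-\tfrac r4)+Z_r,\qquad T_n(u,s-\tfrac r4)\ge T(u,s+\tfrac r4)-Z_r .$$
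On $\mathbb B$, the function $u\cdot x-s$ changes by at most the distance between the parameters. Using the net points nearest to $(u,s-r/2)$ and $(u,s+r/2)$ therefore gives (4) for $|s|\le1$. For $|s|>1$, (4) is trivial.

It remains to bound the expectations. Put $\zeta=1/(nr)$. Since $\mathrm E\exp\{\tfrac n2P(S)-nP_n(S)\}\le1$ for each $S$, Jensen's inequality gives $\mathrm EZ''\le n^{-1}\log(1+Cr^{-p})\le C\zeta$.

For $Z'$, let $\mathcal H_v=\{H_S:\bar f(H_S)\le v\}$ and $W_v=\max_{H\in\mathcal H_v}|P_n(H)-P(H)|$, with $W_v=0$ if the class is empty. Members of $\mathcal H_v$ have probability at most $2v$. If $H=H(u,s)$ and $H'$ are members at parameter distance $w$, then $(H\setminus H')\cap\mathbb B\subset\{s\le u\cdot x\le s+w\}$. Hence $P(H\triangle H')\le2vw$.

By Bernstein's inequality, for $N$ functions with $|\psi|\le1$ and $P\psi^2\le\sigma^2$, the maximum of $|(P_n-P)\psi|$ has $L_4$ norm at most $C\{\sigma\sqrt{\log(2N)/n}+\log(2N)/n\}$. We chain through $2^{-j}$-nets of $\mathcal H_v$, of cardinality at most $C2^{jp}$, for $0\le j\le J=\lceil\log_2(1/r)\rceil+1$. The last net is taken to be $\mathcal H_v$ itself. This gives
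$$(\mathrm EW_v^4)^{1/4}\le C\sum_{j=0}^J\left\{\sqrt{\frac{v2^{-j}(j+1)}n}+\frac{j+1}n\right\}\le C\left(\sqrt{v/n}+\zeta\right).$$
For $v_i=2^i/(nr^2)$, $i\ge0$, the right side is at most $C2^{i/2}\zeta$. By (5),
$$Z'\le W_{v_0}+\sum_{i\ge1}(W_{v_i}-c2^i\zeta)_+ .$$
Since $(W-w)_+\le W^4/w^3$, the $i$th term has expectation at most $C2^{-i}\zeta$. □

For $\beta>0$, put $\kappa=(2\beta+p-1)/(4\beta)$. Define
$$V(a,\epsilon)=\min\{(\epsilon/a)^{2/(p+1)},\ \epsilon a^{-2\kappa}\},\qquad \gamma_N(a)=\min\{(Na)^{-2/(p+3)},\ N^{-1/2}a^{-\kappa}\},$$
omitting the second entries when $\beta=0$. The function $V$ is concave in $\epsilon$, and
$$V\!\left(a,\frac1{Nr}\right)\le r\quad\text{for } r=\gamma_N(a).\tag{6}$$

The next lemma bounds the volume between two depth contours. Its last part adapts the device of Dudley (1974), who controlled points and normals together by a net on an outer surface. Related counts of caps appear in Arya, Arya, da Fonseca and Mount (2022).

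**Lemma 3** Let $f\in\mathcal F_\beta$.

(i) For $t,r>0$, $|R_t\setminus R_{(1+r)t}|\le Cr$. In particular, $|\{D=t\}|=0$.

(ii) For $0<a<\sup f$, $t\ge t_a$ and $\epsilon\ge0$, $|\{t<D\le t+\epsilon\}|\le CV(a,\epsilon)$.

**Proof:** (i) We may assume $t,r\le1/2$. Let $x\in R_t\ominus C_1r$ and suppose that $T(u,u\cdot x)<(1+r)t$ for some $u$. For $s\in[u\cdot x,u\cdot x+C_1r]$ we then have $t\le T(u,s)\le3/4$, so $f_u(s)\ge ct$ by Lemma 1. Hence $T(u,u\cdot x)\ge t+cC_1rt$, a contradiction if $C_1$ is large. Now apply (3).

(ii) By Fatou's lemma it suffices to bound the volume of $W=R_t\setminus R_{t+\epsilon}$ for $t>t_a$. Write $K=R_t$, which we may assume nonempty, and let $h$ be its support function. We have $f>a$ on $K$.

For $x\in W$, choose $u=u(x)$ measurably, from a countable dense set, with $T(u,u\cdot x)<t+\epsilon$. Since $T(u,h(u))\ge t$,
$$P\{y:u\cdot x\le u\cdot y\le h(u)\}<\epsilon.\tag{7}$$
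Thus $x$ lies in a cap of $K$ of volume at most $\epsilon/a$. Bárány and Larman (1988) proved that the union of all caps of volume at most $v$ of a convex body $K$ has volume at most $C|K|^{(p-1)/(p+1)}v^{2/(p+1)}$. This gives the first entry of $V$.

Now let $\beta>0$. We claim that
$$f\ge a/2\ \text{ on }K+w\mathbb B,\qquad\text{where } w=ca^{1/\beta}\le1.\tag{8}$$
For $\beta\le1$ this follows directly from **H2**. For $\beta>1$, let $\nabla f(x)\ne0$. By quasi-concavity, $0\le f\le f(x)$ on the ray from $x$ in the direction $-\nabla f(x)$. On the initial segment of length $f(x)^{1/\beta}$, the Taylor polynomial of degree $k$ is therefore bounded by $Cf(x)$. Markov's inequality for polynomials gives $\|\nabla f(x)\|\le Cf(x)^{1-1/\beta}$. Hence $f^{1/\beta}$ is Lipschitz, and (8) follows.

We shall prove that $|W|\le C(\epsilon/a)w^{-(p-1)/2}$, which is the second entry of $V$. This bound is additive in $\epsilon$, and (8) persists when $t$ increases. So we may take $\epsilon$ as small as we like in terms of $a$ and $w$.

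Put $s(x)=h(u(x))-u(x)\cdot x$. By (7) and (8), $c\,aw^{p-1}s(x)\le\epsilon$, so we may assume $s(x)\le w/100$ on $W$. The point $x+u(x)$ is within $s(x)$ of the boundary of the convex set $K+\mathbb B\subset2\mathbb B$. Hence $W$ can be split into at most $Cw^{-(p-1)/2}$ Borel pieces, on each of which $x+u(x)$ varies by at most $\sqrt w/4$.

Let $x,x'$ lie in one piece $E$, with directions $u,u'$. We have $u\cdot(x'-x)\le s(x)$ and $u'\cdot(x-x')\le s(x')$, so $(u-u')\cdot(x-x')\ge-w/50$. Therefore
$$\|x-x'\|^2+\|u-u'\|^2\le w/16+w/25 .$$
It follows that
$$u\cdot u'\ge\tfrac12,\qquad h(u')-u'\cdot x\le s(x')+s(x)+\|u-u'\|\,\|x-x'\|\le w/2.\tag{9}$$

Choose $x_0\in E$ with $s_0=s(x_0)\ge\frac12\sup_Es$. Let $\pi$ be the orthogonal projection along $u_0=u(x_0)$. If $x$ and $x+\tau u_0$ are both in $E$, with $\tau>0$, then $\tau\,u(x)\cdot u_0\le s(x)$, so $\tau\le4s_0$. Thus $|E|\le4s_0|\pi E|$, where $|\pi E|$ is a $(p-1)$-dimensional volume.

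By (9), the cylinder over $\pi E$ between the heights $u_0\cdot x_0$ and $h(u_0)$ lies in $K+w\mathbb B$. By (7) at $x_0$ and (8), $\frac a2s_0|\pi E|\le\epsilon$. Hence $|E|\le8\epsilon/a$, and we sum over the pieces. □

**Lemma 4** Let $f\in\mathcal F_\beta$ and $a>0$. Let $\hat K_a$ be the first of the sets $\{\hat D_n\ge i/n\}$, $1\le i\le n+1$, that minimizes $|\hat K_a\triangle\{f>a\}|$. Then
$$\mathrm E|\hat K_a\triangle\{f>a\}|\le C\gamma_n(a).$$
For $a\ge\sup f$ the left side is zero.

**Proof:** The last candidate set is empty, so we may assume $a<\sup f$ and $r=\gamma_n(a)\le1$. Consider the candidate $K'=\{\hat D_n>t_a+Z_r\}$. Applying (4) at the points $x$ and $x+ru$, for every $u$, gives
$$K'\ominus r\subset\{D>t_a\},\qquad \{D>t_a+2Z_r\}\ominus r\subset K'.$$
By (3) and Lemma 3, $|K'\triangle K_a|\le Cr+CV(a,2Z_r)$. Take expectations and use the concavity of $V$, Lemma 2 and (6). □

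For $\beta>0$, splitting the integral at $a=N^{-2\beta/(2\beta+p+3)}$ gives
$$\int_0^L\gamma_N(a)\,da\le C\times\begin{cases}N^{-\alpha}&\text{if }p>2\beta+1,\\N^{-1/2}\log N&\text{if }p=2\beta+1,\\N^{-1/2}&\text{if }p<2\beta+1.\end{cases}\tag{10}$$
For $\beta=0$ the same bound is immediate.

We turn to the lower bound. An arbitrary $G$ could exploit the fine structure of the sample contours, so it is not enough to show that they fluctuate. We must show that individual depth values occupy comparable volumes on both sides of the edge of the core.

**Lemma 5** Let $p\ge4$ and $M\ge4$, and let $\delta,\lambda$ be as in Section 3. Suppose that $f(x)=F_1(\|x\|)+F_2(\|x\|)$ satisfies **H0** and **H1**, with $F_1,F_2$ nonnegative and nonincreasing. Suppose also that, for some $\rho\in[1/2,1-1/M]$:

(a) $F_1=0$ on $[\rho,\infty)$, and $s^\beta/M\le F_1(\rho-s)\le Ms^\beta$ for $0<s\le1/M$;

(b) $F_2\le M\lambda$ everywhere, and $F_2\ge\lambda/M$ on $[0,\rho+1/M]$.

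Then $A_n(f)\ge c\,n^{-\alpha}$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $p,\beta,L,M$.

**Proof:** In this proof the constants may depend on $M$. Write $T(s)$ for $T(u,s)$, which does not depend on $u$. Put $Z=Z_\delta$ and
$$\epsilon=\lambda\delta=\delta^{\beta+(p+1)/2}=1/(n\delta),$$
so that $\mathrm EZ\le C\epsilon$.

*Step 1: localization.* A cap of height $v$ of the ball $\rho\mathbb B$ has volume of order $v^{(p+1)/2}$. Hence, for $0\le v\le1/M$,
$$T(\rho-v)-T(\rho)\ge cv^{\beta+(p+1)/2},\qquad T(\rho-v)-T(\rho+v)\le C(\lambda v+v^{\beta+(p+1)/2}).\tag{11}$$
Let $U=\{y:|\|y\|-\rho|\le\delta\}$, and write $\theta=y/\|y\|$ for $y\in U$. By (4) and (11),
$$|\hat D_n(y)-T(\rho)|\le C\epsilon+Z\qquad(y\in U).\tag{12}$$
If $H(u,u\cdot y)$ attains $\hat D_n(y)$, then (4) also gives $T(u\cdot y+\delta)\le T(\rho)+C\epsilon+2Z$.

The event $\Omega=\{Z\le\epsilon\log n\}$ has probability at least $1-C/\log n$. On $\Omega$, (11) forces $u\cdot y\ge\rho-C\delta\log n$, and hence $\|u-\theta\|\le\delta^{1/3}$.

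Call $H(u,u\cdot y)$ *admissible at $y$* if $\|u-\theta\|\le\delta^{1/3}$. Let $d(y)$ be the least number of observations in an admissible halfspace. Then $d=n\hat D_n$ on $U$ whenever $\Omega$ occurs. A point $x\in\mathbb B$ lies in all admissible halfspaces at $y$ if $\theta\cdot x>\rho+3\delta^{1/3}$. It lies in none if $\theta\cdot x<\rho-3\delta^{1/3}$.

*Step 2: reduction to an overlap.* Define two opposite patches,
$$U_-=\{\rho-\delta\le\|y\|\le\rho-\tfrac\delta2,\ \|\theta-e\|\le\tfrac1{8M}\},\qquad U_+=\{\rho<\|y\|\le\rho+\delta,\ \|\theta+e\|\le\tfrac1{8M}\}.$$
Both have volume of order $\delta$. We have $f\ge c\delta^\beta$ on $U_-$, while $f\le M\lambda=o(\delta^\beta)$ on $U_+$.

Let $\mu_j$ and $\nu_j$ be the fractions of the volumes of $U_-$ and $U_+$ on which $d=j$. Put $O=\sum_j\min(\mu_j,\nu_j)\le1$. Any value $G(j/n)$ is at distance at least $c\delta^\beta$ from $f$ throughout one of the two patches. So, on $\Omega$,
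$$\inf_G\|G\circ\hat D_n-f\|_1\ge c\,\delta^{\beta+1}O.$$
Since $\Pr(\Omega)\to1$, it suffices to prove that $\mathrm EO\ge c$.

We use the following conditioning twice. Let $Q$ be a subset of $\{\rho<\|x\|\le\rho+1/M\}$, so that $P(Q)\asymp\lambda|Q|$. By (a), $P(\frac14\mathbb B)\ge c$, so there is a set $Q_0\subset\frac14\mathbb B$ with $P(Q_0)=P(Q)$. It meets no admissible halfspace.

Let $\mathcal G$ be generated by the set of indices of the observations in $Q\cup Q_0$, together with all the other observations. Let $N$ be the number of observations in $Q\cup Q_0$ and $N_Q$ the number in $Q$. Given $\mathcal G$, $N_Q$ is binomial $(N,1/2)$. If $Q$ lies in all admissible halfspaces at $y$, then $d(y)-N_Q$ is $\mathcal G$-measurable. If it meets none, then $d(y)$ is $\mathcal G$-measurable.

*Step 3: no depth value occupies much volume.* We show that
$$\mathrm E\sum_j(\mu_j^2+\nu_j^2)\le C\delta.\tag{13}$$
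Take $y,y'$ in the same patch, with directions $\theta,\theta'$, and put $\eta=\|\theta-\theta'\|$. The set
$$\{\|x\|\le\rho+1/M,\ \theta\cdot x>\rho>\theta'\cdot x\}$$
has volume at least $c\eta$. Indeed, write $\theta'=\theta\cos\varphi+v\sin\varphi$ with $v$ a unit vector orthogonal to $\theta$ and $\sin\varphi\asymp\eta$. The set contains all points $s\theta+x'$ with $x'\perp\theta$, $\|x'\|\le1/(2M)$, $v\cdot x'\le-1/(4M)$ and $\rho<s<\rho+\sin\varphi/(4M)$.

Remove from this set the two slabs $|\theta\cdot x-\rho|\le3\delta^{1/3}$ and $|\theta'\cdot x-\rho|\le3\delta^{1/3}$. If $\eta\ge C_1\delta^{1/3}$ with $C_1$ large, the remainder $Q$ still has volume at least $c\eta$. It lies in all admissible halfspaces at $y$ and meets none at $y'$. The largest atom of the binomial $(N,1/2)$ law is at most $C(N+1)^{-1/2}$, so
$$\Pr\{d(y)=d(y')\}\le C\,\mathrm E(N+1)^{-1/2}\le C(nP(Q))^{-1/2}\le C\delta\eta^{-1/2}.$$

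Now average over independent uniform points $y,y'$ of the patch. The mean of $\eta^{-1/2}$ is bounded. The proportion of pairs with $\eta<C_1\delta^{1/3}$ is at most $C\delta^{(p-1)/3}\le C\delta$, because $p\ge4$. This proves (13).

*Step 4: a random shift.* Let $Q$ now be the ball of radius $1/(8M)$ about $(\rho+1/(2M))e$. It lies in all admissible halfspaces at points of $U_-$ and meets none at points of $U_+$. Hence $\nu$ is $\mathcal G$-measurable, and $\mu_j=\mu^0_{j-N_Q}$ for a $\mathcal G$-measurable probability vector $\mu^0$. Also $\mathrm EN\asymp\delta^{-2}$.

Let $\mathcal E\in\mathcal G$ be the event on which

- $\delta^{-2}/C_2\le N\le C_2\delta^{-2}$,
- $\sum_i(\mu_i^0)^2+\sum_j\nu_j^2\le C_2\delta$,
- $|j-i-N/2|\le C_2/\delta$ whenever $\mu_i^0\nu_j>0$.

For large $C_2$ we have $\Pr(\mathcal E)\ge1/2$. The first two conditions follow from Chebyshev's inequality and (13). For the third, with probability close to one we have both $Z\le C\epsilon$ and $|N_Q-N/2|\le C/\delta$. Then $\Omega$ occurs, and by (12) all values of $d$ on $U$ are within $C/\delta$ of each other.

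On $\mathcal E$, Stirling's formula gives $\Pr\{N_Q=j-i\mid\mathcal G\}\ge c\delta$ whenever $\mu_i^0\nu_j>0$. Summing over such pairs and applying Jensen's inequality, we get
$$\mathrm E(O\mid\mathcal G)\ge c\delta\sum_{i,j}\min(\mu_i^0,\nu_j)\ge c\delta\sum_{i,j}\frac{\mu_i^0\nu_j}{\mu_i^0+\nu_j}\ge\frac{c\delta}{\sum_i(\mu_i^0)^2+\sum_j\nu_j^2}\ge c .$$
Thus $\mathrm EO\ge c$. □

**Proof of Theorem 1:** The function $\phi=\int_0^L\mathbf 1_{\hat K_a}\,da$ is a nondecreasing function of $\hat D_n$, and
$$\|\phi-f\|_1\le\int_0^L|\hat K_a\triangle\{f>a\}|\,da.$$
Lemma 4 and (10) give the upper bound.

For the lower bound, the constants $c_n$ in (2) stay between two positive constants. The densities (2) belong to $\mathcal F_\beta$ by Example 1, if $L_0$ is large. They satisfy the assumptions of Lemma 5 with $\rho=1/2$ and a fixed $M$. □

**Proof of Theorem 2:** Put $\varepsilon_n=n^{-b/(2b+1)}+n^{-\alpha}$.

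*Lower bound.* If $p>p^*$, then $p\ge4$ and Theorem 1 applies. It remains to obtain the term $n^{-b/(2b+1)}$, for which the standard construction suffices.

Start from a smooth spherical density on $\mathbb B$ whose profile is nonincreasing, and is positive with a negative derivative on $[1/4,1/2]$. Divide that interval into $m$ equal parts. On each part add or subtract a smooth radial bump of height $cm^{-b}$ and integral zero over $\mathbb R^p$. Since $b\ge1$ and $b\ge\beta$, all these densities lie in $\mathcal F_\beta$ if $c$ is small.

Changing one sign gives $L_1$ distance at least $cm^{-b-1}$ and squared Hellinger distance at most $Cm^{-2b-1}$. With $m\asymp n^{1/(2b+1)}$, Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the worst-case risk of every estimator below by $cm^{-b}$.

*Upper bound, Step 1: a coordinate for the contours.* Let $\tilde D$ be the sample depth of the first $\lfloor n/2\rfloor$ observations, and let $\hat z$ be a measurably chosen maximizer of it.

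The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give the following. For a suitable $\ell=C\log n/n$, with probability at least $1-1/n$, the square roots of the empirical and true probabilities of every halfspace differ by at most $\sqrt\ell$. On this event, which we call $\Omega'$,
$$\sup_x\left|\sqrt{\tilde D(x)}-\sqrt{D(x)}\right|\le\sqrt\ell .$$

Put $\tau(x)=(\sqrt{\tilde D(x)}-2\sqrt\ell)_+^2$ and
$$\sigma(x)=\max\{s\ge0:\tilde D(\hat z+se)\ge\tau(x)\}\quad\text{if }\tau(x)>0,$$
with $\sigma(x)=2$ otherwise. Then $\sigma$ is a nonincreasing function of $\tilde D$ with values in $[0,2]$. Let $y(x)=\hat z+\sigma(x)e$.

On $\Omega'$, the continuity of $D$ gives $|\sqrt{D(y(x))}-\sqrt{\tau(x)}|\le\sqrt\ell$ if $\tau(x)>0$. If $\tau(x)=0$, then $D(y(x))=0$. In both cases,
$$\sqrt{D(x)}-4\sqrt\ell\le\sqrt{D(y(x))}\le\sqrt{D(x)} .$$
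Thus $f(y(x))\le f(x)$. Moreover, if $f(y(x))\le a<f(x)$, then $D(x)>0$ and, for every $0<r\le1$,
$$t_a\le D(x)\le(\sqrt{t_a}+4\sqrt\ell)^2\le(1+r)t_a+32\ell/r .$$
By both parts of Lemma 3 and (6), the set of such $x$ has volume at most $C\gamma_{n/\log n}(a)$. Hence, on $\Omega'$ and for any $a_1>0$,
$$\|(f\circ y-a_1)_+-(f-a_1)_+\|_1\le C\int_{\min(a_1,L)}^L\gamma_{n/\log n}(a)\,da.\tag{14}$$

*Step 2: a small class that approximates $f$.* Take
$$m=\lceil n\varepsilon_n^2\rceil,\qquad a_1=Ln\varepsilon_n^3 .$$
Let $\Phi$ consist of the functions
$$\left\{\Gamma(\tilde D(x))+\big(q(\sigma(x))-a_1\big)_+\right\}\mathbf 1(\tilde D(x)>0).$$
Here $\Gamma$ is nondecreasing with values in $\{0,a_1/m,\dots,a_1\}$. The function $q$ is a piecewise polynomial with rational coefficients and degree at most $\lfloor b\rfloor$ on $m$ equal subintervals of $[0,2]$. The class $\Phi$ is countable, contains zero, and depends only on the first half of the sample. We claim that
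$$\mathrm E\inf_{\phi\in\Phi}\|\phi-f\|_1\le C\varepsilon_n.\tag{15}$$

Write $f=\min(f,a_1)+(f-a_1)_+$. To approximate the first term, form the sets of Lemma 4 from $\tilde D$, and round $\int_0^{a_1}\mathbf 1_{\hat K_a}\,da$ down to a multiple of $a_1/m$. By Lemma 4 and (10), the expected error is at most $C\varepsilon_n+Ca_1/m\le C\varepsilon_n$.

If $\beta\le1$, then $a_1\ge L$, so the second term vanishes and we take $q=0$. Let $\beta>1$. By **H2**, some $q$ approximates $s\mapsto f(\hat z+se)$ uniformly within $Cm^{-\beta}\le C\varepsilon_n$. Note that $f\circ y=0$ where $\tilde D=0$, and that $\{\tilde D>0\}\subset\mathbb B$. So it suffices to show that the right side of (14) is $O(\varepsilon_n)$.

If $p<p^*$, this follows from (10), since $\alpha$ and $1/2$ both exceed $\beta/(2\beta+1)$. If $p\ge p^*=2\beta+3+2/\beta$, then $\kappa>1$ and
$$a_1/\delta^\beta\ge c\,n\delta^{2\beta+3}=c\,\delta^{(2\beta+3-p)/2}\ge c\,\delta^{-1/\beta}.$$
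The right side of (14) is then at most
$$C\left(\frac{\log n}n\right)^{1/2}a_1^{1-\kappa}=C(\log n)^{1/2}\,\delta^{\beta+1}\,(a_1/\delta^\beta)^{1-\kappa}=o(n^{-\alpha}).$$
The complement of $\Omega'$ contributes at most $1/n$, because $0\in\Phi$. This proves (15).

*Step 3: selection.* We use the minimum distance method of Yatracos (1985). Let $\mathcal A$ be the class of sets $\{\phi>\phi'\}$ with $\phi,\phi'\in\Phi$. Since $\sigma$ is monotone in $\tilde D$, each such set has the form $\{\tilde D\in J\}$, where $J$ is a union of at most $Cm$ intervals. So $\mathcal A$ has Vapnik–Chervonenkis dimension at most $Cm$.

Let $P'$ be the empirical measure of the second half of the sample, and put $\Delta=\sup_{A\in\mathcal A}|P'(A)-P(A)|$. For a class of dimension $v$, the expected uniform deviation is at most $C\sqrt{v/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Conditioning on the first half therefore gives $\mathrm E\Delta\le C\sqrt{m/n}\le C\varepsilon_n$.

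Choose $\hat\phi\in\Phi$ to minimize $\Lambda(\phi)=\sup_{A\in\mathcal A}|\int_A\phi-P'(A)|$ to within $1/n$. For every $\phi\in\Phi$ we have $\Lambda(\phi)\le\|\phi-f\|_1+\Delta$ and $\|\hat\phi-\phi\|_1\le2\Lambda(\hat\phi)+2\Lambda(\phi)$. Hence
$$\|\hat\phi-f\|_1\le5\|\phi-f\|_1+4\Delta+2/n .$$
By (15), $\mathrm E\|\hat\phi-f\|_1\le C\varepsilon_n$.

*Step 4: return to the full sample depth.* Let $\Pi$ replace a function by its Lebesgue average on each set $\{\hat D_n=i/n\}$, $i\ge1$, of positive volume, and by zero elsewhere. This operator is a linear contraction of $L_1$ that fixes every integrable function of $\hat D_n$. The depth estimator $\hat f=\Pi\hat\phi$ therefore satisfies
$$\mathrm E\|\hat f-f\|_1\le\mathrm E\|\hat\phi-f\|_1+\mathrm E\|\Pi f-f\|_1\le C\varepsilon_n+2A_n(f)\le C\varepsilon_n ,$$
by Theorem 1. □

The remark after Theorem 2 follows from Step 3 alone. For spherical $f$, take $m\asymp n^{1/(2b+1)}$ and let $\Phi$ consist of piecewise polynomials in $\|x\|$ on $m$ equal subintervals of $[0,1]$. The $L_1$ approximation error is at most $Cm^{-b}$, by monotonicity if $\beta\le1$ and by **H2** otherwise.

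**Proof of Theorem 3:** Let $\rho_j=1-2^{-j}$ and
$$f(x)=c_*\sum_{j\ge1}\lambda_j(\rho_j^2-\|x\|^2)_+^\beta,\qquad\lambda_1=1,\quad0<\lambda_{j+1}\le\lambda_j/2 .$$
Whatever the $\lambda_j$, the normalizing constant $c_*$ lies between two fixed positive constants, and $f\in\mathcal F_\beta$ if $L_0$ is large.

Suppose that $\lambda_1,\dots,\lambda_j$ have been chosen. Let $F_1$ collect the first $j$ terms and $F_2$ the rest. Conditions (a) and (b) of Lemma 5 hold with $\rho=\rho_j$, with $\lambda_{j+1}$ in the place of $\lambda$, and with a constant $M_j$ that depends on $j$ and $\lambda_j$ but not on later choices.

Let $c(M_j)$ and $n_0(M_j)$ be the constants of that lemma. Choose $n_j\ge\max\{j,n_0(M_j)\}$ so large that $c(M_j)\,\omega_{n_j}\ge j$ and that the value of $\lambda$ for $n=n_j$ is at most $\lambda_j/2$. Take this value as $\lambda_{j+1}$. Lemma 5 then gives $\omega_{n_j}n_j^\alpha A_{n_j}(f)\ge j$ for every $j$. □
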